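\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem*{thm}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem*{lemma}{Lemma}
\newtheorem*{problem}{Problem}

\newcommand{\smin}{\sigma_{\min}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\kop}{\kappa_{\mathrm{max,op}}}
\newcommand{\kfr}{\kappa_{\mathrm{max,Frob}}}

\begin{document}

\title[Optimal eigenvector conditioning by counting overlaps]{Optimal eigenvector conditioning\\ by counting overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beltr\'an, B\'etermin, Grabner and Steinerberger determined, to leading order,
the smallest relative eigenvector condition number of a complex $n\times n$
matrix, in the operator and Frobenius norms. Their proof quotes the optimality
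of the hexagonal circle packing. We give a short proof that includes this step
and yields explicit error terms. The packing bound comes from two terms of
inclusion--exclusion and the fact that a planar graph on $n$ vertices has at
most $3n$ edges.
\end{abstract}

\maketitle

\section{Introduction and Result}

Let $n\geq2$ and let $x$ be an eigenvector of $A\in\C^{n\times n}$ with
eigenvalue $\lambda$. If $Q$ is a unitary matrix whose first column is a
multiple of $x$, then
\begin{equation}\label{eq:schur}
  Q^HAQ=\begin{pmatrix}\lambda&w^H\\0&B\end{pmatrix}.
\end{equation}
The sensitivity of $x$ to perturbations of $A$ is measured by
\[
  \kappa_x(A)=\frac{1}{\smin(B-\lambda\,\Id)},
\]
where $\smin$ is the smallest singular value, see \cite{VanLoan}. Taking the
worst eigenvector, and measuring perturbations relative to the operator or the
Frobenius norm $\|A\|_*$, leads to
\[
  \kappa_{\mathrm{max},*}(A)=\|A\|_*\,\max_x\kappa_x(A).
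\]
This is understood to be $\infty$ whenever some $\kappa_x(A)$ is infinite.
Beltr\'an, B\'etermin, Grabner and Steinerberger \cite{BBGS} asked the following.

\begin{problem}
How small can $\kop(A)$ and $\kfr(A)$ be for $A\in\C^{n\times n}$?
\end{problem}

They showed that the triangular lattice $\Lambda=\Z+e^{i\pi/3}\Z$ gives the
answer to leading order. List its points as $\zeta_1,\zeta_2,\dots$ with
$|\zeta_1|\leq|\zeta_2|\leq\cdots$, breaking ties in any way, and put
\[
  L_n=\mathrm{Diag}(\zeta_1,\dots,\zeta_n),\qquad
  c=\frac{3^{1/4}}{\sqrt{2\pi}},\qquad \rho=\frac1{\sqrt3}.
\]
We prove their theorem in the following form, which holds for each $n\geq 2$.

\begin{thm}
For every $n\geq2$ and every $A\in\C^{n\times n}$,
\begin{align*}
  \kop(A)&\geq c\sqrt n-\rho, &
  \kfr(A)&\geq c\sqrt{\tfrac{n(n+1)}2}-\rho\sqrt n,\\
  \kop(L_n)&\leq c\sqrt n+\rho, &
  \kfr(L_n)&\leq c\sqrt{\tfrac{n(n+1)}2}+\rho\sqrt n.
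\end{align*}
In particular, as $n\to\infty$,
\[
  \kop(L_n)=\frac{3^{1/4}}{\sqrt{2\pi}}\sqrt n+O(1),\qquad
  \kfr(L_n)=\frac{3^{1/4}}{2\sqrt{\pi}}\,n+O(\sqrt n),
\]
and the same asymptotics hold for the infima of $\kop$ and $\kfr$ over
$\C^{n\times n}$.
\end{thm}

The error terms in \cite{BBGS} are $o(\sqrt n)$ and $o(n)$. Call points
\emph{$1$-separated} if any two of them are at distance at least $1$. The
Theorem follows from a comparison of such points with the lattice, one modulus
at a time.

\begin{proposition}
\leavevmode
\begin{enumerate}
\item[(a)] If $z_1,\dots,z_n\in\C$ are $1$-separated and
  $|z_1|\leq\dots\leq|z_n|$, then $|z_k|\geq c\sqrt k-\rho$ for $1\leq k\leq n$.
\item[(b)] The lattice points satisfy $|\zeta_k|\leq c\sqrt k+\rho$ for all $k\geq1$.
\end{enumerate}
\end{proposition}

Summing $p$-th powers also recovers the Proposition of \cite{BBGS} for each
fixed $p>0$, because
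$\sum_{k\leq n}\max(c\sqrt k\pm\rho,0)^p\sim\frac{2}{p+2}c^pn^{1+p/2}$.

All the difficulty lies in (a). It implies the theorem of Thue and Fejes T\'oth
\cite{Toth} that no packing of equal disks is denser than the hexagonal one,
and \cite{BBGS} takes that theorem from the literature. The shortest proofs of
it that we know dissect the plane and estimate the density in each piece. Chang
and Wang \cite{CW} saturate the packing, construct a Delaunay triangulation, and
bound the largest angle of each triangle by the law of sines. A count in a
bounded region then requires an estimate at the boundary. The proof presented by
Hales \cite{Hales}, which follows Rogers \cite{Rogers}, enlarges the disks from
radius $1/2$ to radius $\rho$. It shows that no three enlarged disks overlap,
cuts the plane into regions of three types, and compares a sector with a
triangle of variable angle.

We use the same enlarged disks but make no dissection. A disk of radius $\rho$
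consists of a hexagon and six caps. Each overlap of two disks costs at most two
caps, and $k$ disks have at most $3k$ overlaps, so the area of $k$ hexagons is
left. This argument needs no Voronoi cells, triangulation, density estimate or
passage to a limit, and the area of a cap is never computed. Apart from
elementary geometry, it uses only the following consequence of Euler's formula
\cite[\S4.2]{Diestel}: \emph{a simple planar graph with $k\geq3$ vertices has at
most $3k-6$ edges.}

The area inequality obtained in this way (the Lemma below) is known. It is the
planar case of Rogers' bound, in the form recalled in \cite[\S1.1]{BL}. The
closest earlier work we know is that of Bezdek and L\'angi \cite[\S4]{BL}, who
bound the area of such a union for radii between $1/2$ and $\rho$, with an
additional boundary term. They observe that only pairs of disks overlap and that
the overlap graph is planar, and then proceed by a dissection into triangles and
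calculus estimates. Euler's formula also has a classical use in this subject, to
bound the average number of sides of a cell \cite{Lagerungen}. What we have not
seen before is that the number of edges of the overlap graph already gives the
sharp constant. The other steps are standard. Ordering by modulus is a discrete
version of the integration over radii in \cite{BBGS}, and (b) is Gauss's
argument for counting lattice points, run with the hexagonal tiles used in
\cite{armen,BBGS}.

\section{Proofs}

We deduce the Theorem from the Proposition in \S\ref{sec:thm}, count overlaps in
\S\ref{sec:lemma}, and obtain the Proposition in \S\ref{sec:prop}.

\subsection{Proof of the Theorem}\label{sec:thm}
\begin{proof}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, with multiplicity and
in order of nondecreasing modulus. Choose $i\neq j$ so that
$\delta=|\lambda_i-\lambda_j|$ is smallest, and take $\lambda=\lambda_i$ in
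\eqref{eq:schur}. Then $\lambda_j$ is an eigenvalue of $B$, and if $v$ is a
corresponding unit eigenvector,
\[
  \smin(B-\lambda_i\,\Id)\leq\|(B-\lambda_i\,\Id)v\|=\delta .
\]
If $\delta=0$, both condition numbers of $A$ are infinite. Otherwise
$\max_x\kappa_x(A)\geq1/\delta$, and the points $z_k=\lambda_k/\delta$ are
$1$-separated. The triangular Schur form of $A$ shows that
$\|A\|_{\mathrm{op}}\geq|\lambda_n|$ and
$\|A\|_{\mathrm{Frob}}^2\geq\sum_k|\lambda_k|^2$. Part (a) of the Proposition
and the triangle inequality in $\ell^2$ now give
\begin{align*}
  \kop(A)&\geq|z_n|\geq c\sqrt n-\rho,\\
  \kfr(A)&\geq\Big(\sum_{k=1}^n|z_k|^2\Big)^{1/2}
  \geq\Big(\sum_{k=1}^nc^2k\Big)^{1/2}-\rho\sqrt n
  =c\sqrt{\tfrac{n(n+1)}2}-\rho\sqrt n.
\end{align*}

The eigenvectors of $L_n$ are multiples of the coordinate vectors $e_k$, and
$\kappa_{e_k}(L_n)=1/\min_{j\leq n,\,j\neq k}|\zeta_j-\zeta_k|\leq1$. Hence
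$\kop(L_n)\leq|\zeta_n|$ and $\kfr(L_n)\leq(\sum_{k\leq n}|\zeta_k|^2)^{1/2}$.
Part (b) and the triangle inequality in $\ell^2$ give the two upper bounds.
\end{proof}

\subsection{A Lemma}\label{sec:lemma}
Let $H$ be the closed regular hexagon with vertices $\rho e^{i\pi(2j+1)/6}$,
$0\leq j\leq5$. It has area $\sqrt3/2$, its sides are at distance $1/2$ from the
origin, and its translates by $\Lambda$ tile the plane as the usual honeycomb.
The sides of $H$ cut six congruent caps from the circumscribed disk. If $s$
denotes the area of one cap, then
\begin{equation}\label{eq:caps}
  \pi\rho^2=\frac{\sqrt3}2+6s.
\end{equation}

\begin{lemma}
Let $z_1,\dots,z_k\in\C$ be $1$-separated, and let $D_i$ be the open disk with
center $z_i$ and radius $\rho$. Then
\[
  \area(D_1\cup\dots\cup D_k)\geq\frac{\sqrt3}{2}\,k.
\]
\end{lemma}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=2]
  \foreach \sh/\dd in {0/1, 2.7/1.09}{
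    \begin{scope}[shift={(\sh,0)}]
      \begin{scope}
        \clip (0,0) circle (0.577);
        \fill[gray!45] (\dd,0) circle (0.577);
      \end{scope}
      \draw (0,0) circle (0.577);
      \draw (\dd,0) circle (0.577);
      \draw (30:0.577)--(90:0.577)--(150:0.577)--(210:0.577)
        --(270:0.577)--(330:0.577)--cycle;
      \fill (0,0) circle (0.015);
      \fill (\dd,0) circle (0.015);
    \end{scope}}
\end{tikzpicture}
\caption{At distance $1$ the overlap is exactly two caps (left). At a larger
distance it is smaller (right).}
\label{fig:caps}
\end{figure}

\begin{proof}
\emph{Each overlap has area at most $2s$.} If $i\neq j$ and $D_i$ meets $D_j$,
the perpendicular bisector of $z_i$ and $z_j$ splits $D_i\cap D_j$ into two
caps, see Figure~\ref{fig:caps}. Each is cut from a disk of radius $\rho$ by a
line at distance $|z_i-z_j|/2\geq1/2$ from its center, so each has area at
most $s$.

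\emph{There are at most $3k$ overlaps.} Join $z_i$ and $z_j$ by a segment
whenever $D_i$ meets $D_j$. These edges are shorter than $2\rho<\sqrt2$. In
particular they are shorter than $2$, so no edge passes through a third point
$z_l$. Two edges meeting anywhere other than at a common endpoint would
therefore be the diagonals of a convex quadrilateral. One of its angles is at
least $\pi/2$, and the two sides at that angle have length at least $1$. The
opposite diagonal then has length at least $\sqrt2$, a contradiction. So the
graph is planar and has at most $3k$ edges (trivially so if $k\leq2$).

Finally, a point lying in exactly $m\geq1$ of the disks lies in $\binom m2$ of
the overlaps, and $m-\binom m2\leq1$. Integrating over the union and using
\eqref{eq:caps},
\begin{align*}
  \area\Big(\bigcup_iD_i\Big)&\geq\sum_i\area(D_i)-\sum_{i<j}\area(D_i\cap D_j)\\
  &\geq k\Big(\frac{\sqrt3}2+6s\Big)-3k\cdot2s=\frac{\sqrt3}2\,k.\qedhere
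\end{align*}
\end{proof}

\subsection{Proof of the Proposition}\label{sec:prop}
\begin{proof}
Note that $\pi c^2=\sqrt3/2$.

(a) The disks of radius $\rho$ around $z_1,\dots,z_k$ lie in the disk of radius
$|z_k|+\rho$ around the origin. By the Lemma,
$\pi(|z_k|+\rho)^2\geq\pi c^2k$.

(b) We may assume $|\zeta_k|>\rho$. A point $u$ with $|u|<|\zeta_k|-\rho$ lies
in some tile $\zeta_j+H$. Then $|\zeta_j|\leq|u|+\rho<|\zeta_k|$, so $j<k$. Thus
fewer than $k$ tiles cover the open disk of radius $|\zeta_k|-\rho$ around the
origin, and $\pi(|\zeta_k|-\rho)^2\leq\pi c^2k$.
\end{proof}

\end{document}
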